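# The Exact Price of Robustness for Wavelet and Other Linear Regression Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Wavelet, kernel and least squares estimators are weighted sums of the responses, so one outlier can destroy them. We determine exactly how much variance must be paid, in the worst case, for protection against $k$ outliers. Variances are conditional on the design, and the worst case is taken over all regression functions and all independent errors. For estimation at a point, we give a formula for the smallest variance inflation, relative to a given linear estimator, of an equivariant estimator with breakdown value above $k/n$. The formula holds for every design and sample size and, when finite, is attained by a generalized trimmed mean. For any convex class of regression functions, we also find all noise-free maximal bias curves compatible with a given linear bound on the variance, or on all convex losses. For the coefficient vector of a full-rank linear model, with homoscedastic normal errors and arbitrary means, the best guaranteed efficiency is one minus the largest eigenvalue of any $2k\times2k$ principal submatrix of the hat matrix. For compactly supported wavelet kernels at dyadic points, the limit of the price is computed.

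**Keywords** Nonparametric regression, Wavelet, Breakdown value, Guaranteed efficiency, Trimming

**MR(2020) Subject Classification** 62G08, 62G35, 62J05

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and write

$$Y_i=r(X_i)+\varepsilon_i,\qquad r(x)=E(Y|X=x). \tag{1}$$

The law of the error may depend on the design point in any way. The wavelet estimator of Antoniadis, Grégoire and McKeague [1] is

$$\tilde r(t)=\sum_{i=1}^n a_iY_i,\qquad a_i=\frac{E_m(t,X_i)}{\sum_jE_m(t,X_j)}, \tag{2}$$

where $E_m(t,x)=2^m\sum_j\varphi(2^mt-j)\varphi(2^mx-j)$ and $\varphi$ is a scaling function. Kernel, local polynomial and least squares estimators have the same form with other weights. None of them withstands a single outlier.

As a remedy, Lin [2] proposed the estimator

$$\sum_i\omega_ia_iY_i\Big/\sum_i\omega_ia_i, \tag{3}$$

where $\omega_i\in[0,1]$ is a function of the projection depth of $(X_i,Y_i)$. That paper gives the breakdown value as $[n/2]/n$, bounds the asymptotic variance by a multiple of that of (2), and leaves the search for the smallest multiple to simulation. This raises a basic question. If an estimator must survive $k$ outliers, how small a multiple of the variance of $\tilde r(t)$ can it guarantee throughout model (1), and which weights achieve it?

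For a location sample, Bickel and Lehmann [3] showed that the $\gamma$-trimmed mean has asymptotic efficiency at least $(1-2\gamma)^2$ relative to the mean, without assuming symmetry. In regression, Yohai [4] combined a high breakdown value with high asymptotic efficiency at the normal model. However, Morgenthaler [5] and Stefanski [6] found that high-breakdown estimators can be arbitrarily inefficient at unfavourable designs. Recent work on nonparametric regression with outliers concerns rates of convergence (Gao [7], Zhao and Wan [8], Li and Neykov [9]). We know of no earlier determination of the best guarantee at a given design.

We answer the question for estimators that are equivariant under adding a function from a finite-dimensional space $V$, such as the constants or the polynomials of a given degree. The best multiple is $L_k^2$, where

$$L_k=\sup_{v\in V}\ \max_{|R|\le2k}\ \frac{|v(t)|}{\sum_{i\notin R}|a_iv(X_i)|}\qquad(0/0=0). \tag{4}$$

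By duality, $L_k$ is the smallest number with the following property: whichever $2k$ observations are lost, the rest support a linear estimator that is exact on $V$ and has weights bounded by $L_k|a_i|$. In this sense $k$ outliers at unknown positions cost exactly as much variance as $2k$ missing observations.

Several of our tools come from other settings. The min–max form of our estimator is due to Mo and Sinopoli [10], who used it to minimize worst-case error when sensors are attacked. Juditsky and Nemirovski [11] use a similar form for unions of convex sets. For $k=0$ our duality is that of optimal recovery (Donoho [12]), and the Gaussian bias–variance trade-off is due to Low [13]. Constants like (4) occur in the null space property of Cohen, Dahmen and DeVore [14], and Kirszbraun's theorem was used to build stable decoders in [15]. Our contribution is the exact determination of the attainable variance and convex-loss guarantees.

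Section 2 defines the estimator and the guarantees. Section 3 contains the finite-sample results, first at a point and then for a whole curve. Section 4 treats the asymptotics of wavelet estimators, and Section 5 evaluates the price in three examples. The proofs are in Section 6.

## 2 Min–Max Trimmed Estimation

Write $Z=((x_1,y_1),\dots,(x_n,y_n))$ for a sample, and $v_i=v(x_i)$ for a function $v$. Let $2k<n$. Throughout, $S,S',O$ denote sets of at most $k$ indices, and $R$ denotes a set of at most $2k$ indices. In Sections 2 and 3 all expectations are conditional on the design.

A family of *deletion estimates* assigns to each $R$ a statistic $\theta_R$ that depends only on the pairs with indices outside $R$. Given real deletion estimates and numbers $B_0,\dots,B_k$, put

$$G(S,S')=\theta_{S\cup S'}+\tfrac12(B_{|S|}-B_{|S'|}),$$

$$\hat r(t)=\tfrac12\Big\{\min_S\max_{S'}G(S,S')+\max_{S'}\min_SG(S,S')\Big\}. \tag{5}$$

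We take all $B_j=0$ except in Theorem 1. One player deletes $k$ observations to lower the estimate, and another deletes $k$ to raise it. When $\theta_R$ is the mean of the retained responses, (5) is the usual trimmed mean.

Suppose that $Z'$ is obtained from $Z$ by replacing the pairs indexed by $O$. Both terms in the braces lie between $\min_SG(S,O)$ and $\max_{S'}G(O,S')$, and these bounds do not involve the replaced pairs. Hence

$$\min_SG(S,O\,|\,Z)\le\hat r(t\,|\,Z')\le\max_{S'}G(O,S'\,|\,Z). \tag{6}$$

Given $b\in\mathbf R^n$, we consider two guarantees for a real estimator $T$:

**(V)** $\operatorname{Var}T\le\sum_ib_i^2\operatorname{Var}Y_i$ for all independent square integrable responses.

**(C)** $E\psi(T-ET)\le E\psi\big(\sum_ib_i(Y_i-EY_i)\big)$ for all convex $\psi$ and all independent integrable responses.

With $b=La$, (V) says that $\operatorname{Var}T\le L^2\operatorname{Var}\tilde r(t)$ throughout model (1). Guarantee (C) is stronger, since it also controls higher and exponential moments. We associate with (V) the intervals $I_i=[-|b_i|,|b_i|]$, and with (C) the closed intervals $I_i$ with endpoints $0$ and $b_i$.

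## 3 Robustness

The replacement breakdown value of $T$ at $Z$ exceeds $k/n$ if $T$ stays bounded when any $k$ pairs of $Z$ are replaced arbitrarily (Donoho and Huber [16]). We call $T$ *$k$-robust* at a design if this holds for Lebesgue almost every response vector. By (6), estimator (5) has this property at every sample. All our lower bounds remain valid if only the responses may be replaced.

We begin with a convex class $\mathcal F\ne\emptyset$ of regression functions, for example a Hölder or Besov ball. Define the *noise-free maximal bias* $MB_j(T)$ as the supremum of $|T(Z')-r(t)|$ over $r\in\mathcal F$ and over all $Z'$ obtained from $((x_i,r(x_i)))_{i\le n}$ by replacing at most $j$ pairs. Its counterpart for affine estimators with missing data is

$$\Delta(R)=\inf_{c_0\in\mathbf R,\ c_i\in I_i}\ \sup_{r\in\mathcal F}\Big|c_0+\sum_{i\notin R}c_ir(x_i)-r(t)\Big|,\qquad\Delta_j=\max_{|R|\le j}\Delta(R). \tag{7}$$

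**Theorem 1** *Let $b_i=b(x_i)$ for a given function $b$, and fix one of the guarantees* (V) *and* (C)*. Let $B_0\le\dots\le B_k$ be finite. At a given design, there is an estimator with this guarantee and with $MB_j(T)\le B_j$ for $j=0,\dots,k$ if and only if*

$$B_j+B_l\ge2\Delta_{j+l}\qquad(0\le j,l\le k). \tag{8}$$

*A single estimator of the form* (5) *works at all designs satisfying* (8)*. In particular, the smallest possible value of $MB_k(T)$ under the guarantee is $\Delta_{2k}$.*

Now let $V$ be a finite-dimensional linear space of functions. We call $T$ *equivariant* if adding $v_i$ to each $y_i$ adds $v(t)$ to $T$, for every $v\in V$. Let $\tilde r(t)=\sum_ia_iY_i$ with $a_i=h(x_i)/D$, where $h$ is a fixed function and $D>0$ may depend on the design. Besides (4), define

$$L_k^+=\sup_{v\in V}\max_R\frac{v(t)_+}{\sum_{i\notin R}(a_iv_i)_+}.$$

**Theorem 2** (a) *If $T$ is equivariant and $k$-robust, and $\operatorname{Var}T\le\Lambda\operatorname{Var}\tilde r(t)$ for all independent square integrable responses, then $\Lambda\ge L_k^2$. It is enough that the variance inequality hold for independent normal responses with arbitrary positive variances and at most $2k$ nonzero means.*

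(b) *There is an estimator of the form* (5) *which, at every design with $L_k<\infty$, is equivariant and $k$-robust and satisfies*

$$\operatorname{Var}\hat r(t)\le L_k^2\operatorname{Var}\tilde r(t)$$

*for all independent square integrable responses. If the errors are symmetric about zero, then for every $v\in V$ with $v(t)=r(t)$,*

$$|E\hat r(t)-r(t)|\le L_k\sum_i|a_i|\,|r(x_i)-v_i|.$$

(c) *An equivariant $k$-robust estimator satisfying* (C) *with $b=La$, where $0\le L<\infty$, exists if and only if $L\ge L_k^+$. If $V$ contains the constants, it can be taken of the form* (3)*, with data-dependent weights $\omega_i\in[0,1]$.*

**Remark** (a) Part (c) shows that the weighted form proposed in [2] loses nothing under (C), and its proof identifies optimal weights.

(b) Formula (5) involves many subsets. If only responses can be corrupted, there is a simpler solution to part (b). Put

$$U(y)=\inf_{v\in V,\,S}\Big\{v(t)+L_k\sum_{i\notin S}|a_i|\,|y_i-v_i|\Big\}.$$

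By (4), $U(y)=v(t)$ whenever $y$ agrees with $v\in V$ outside $k$ indices. Also $U$ is equivariant and is $L_k|a_i|$-Lipschitz in $y_i$. Hence, by Lemma 1 below, $(U(y)-U(-y))/2$ has the required properties. If $V$ consists of the polynomials of degree at most $q$ and $t,x_1,\dots,x_n$ are distinct, the infimum for each $S$ is a linear programme solved by an interpolant of $q+1$ observations. Thus $U$ is computable in polynomial time for fixed $q$.

We turn to the estimation of a whole curve, where minima and maxima are no longer available. The next theorem replaces (6) in a real Hilbert space. The deletion estimates may be nonlinear. Lipschitz constants refer to the Euclidean norm $|\cdot|$ of the response vector.

**Theorem 3** *Let the deletion estimates $\theta_R$ take values in a Hilbert space $\mathcal H$, and let $\eta>0$. There is an estimator $T$, which is $\sqrt{1+\eta}$-Lipschitz in the responses at every design, with the following property. If all $\theta_R$ are $1$-Lipschitz at the design of $Z$, and $Z'$ is obtained from $Z$ by replacing at most $k$ pairs, then*

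$$\|T(Z')-\theta\|^2\le2(1+\eta^{-1})\max_R\|\theta_R(Z)-\theta\|^2\qquad(\theta\in\mathcal H). \tag{9}$$

*The same holds for $\eta=0$, with* (9) *read as follows: $T(Z')=\theta$ whenever $\theta_R(Z)=\theta$ for all $R$.*

Let $g_1,\dots,g_p$ be a basis of $V$, for example of a wavelet approximation space. Put

$$z_i=(g_1(x_i),\dots,g_p(x_i))',\qquad M_R=\sum_{i\notin R}z_iz_i'.$$

Assume that $M=M_\emptyset$ is nonsingular. Let $\tilde\beta$ be the least squares estimator of the coefficient vector, and let $H=(z_i'M^{-1}z_j)$ be the hat matrix. An estimator of the coefficient vector is equivariant if adding $z_i'\beta$ to each $y_i$ adds $\beta$ to it.

**Theorem 4** (a) *Let $\Gamma$ be positive definite. There is an equivariant $k$-robust $T$ such that $\operatorname{Cov}T\preceq\sigma^2\Gamma$ under $N(\mu,\sigma^2I_n)$, for all $\mu\in\mathbf R^n$ and $\sigma>0$, if and only if $M_R\succeq\Gamma^{-1}$ for every $R$. Consequently, for $e>0$, the guarantee $e\operatorname{Cov}T\preceq\operatorname{Cov}\tilde\beta$ under all these laws is attainable if and only if*

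$$e\le1-\max_{|R|=2k}\lambda_{\max}(H_{RR}). \tag{10}$$

(b) *Suppose that $k\ge1$ and that any two of the $z_i$ are linearly independent. Then no equivariant $k$-robust $T$ satisfies $e\operatorname{Cov}T\preceq\operatorname{Cov}\tilde\beta$, with some $e>0$, for all independent square integrable responses.*

**Remark** (a) Theorem 2 gives a distribution-free guarantee at each point separately. Theorem 4(b) shows that one fitted element of $V$ cannot in general give such a guarantee for all linear functionals at once.

(b) Take $V$ to be the constants and $k=[n/2]-1$, so that $M_R\le3$ when $|R|=2k$. Then every translation equivariant estimator with breakdown value $[n/2]/n$ has worst-case variance at least $\sigma^2/3$ under normal errors, however large $n$ is.

(c) These are worst-case statements. They do not exclude full asymptotic efficiency at a fixed smooth $r$; see Theorem 6. We do not determine the exact price for homoscedastic errors of arbitrary law, and Theorem 3 is an existence result without an algorithm.

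## 4 Asymptotic Properties

We return to the random design of model (1), with real $X$, and let $V$ be the polynomials of degree at most $q$. We use the following conditions.

(i) The weights are $a_i=K_i/\sum_jK_j$, where $K_i=K(u_i)$ and $u_i=2^m(X_i-t)$. The kernel $K$ is bounded, measurable and compactly supported, and $\int KP=P(0)$ for $P\in V$. The density $f$ of $X$ is continuous and positive at $t$. Both $m$ and $N=n2^{-m}f(t)$ tend to infinity.

(ii) For some $P_0\in V$ and $s>0$, we have $|r(x)-P_0(x)|\le C|x-t|^s$ near $t$. The function $\sigma^2(x)=\operatorname{Var}(Y|X=x)$ is continuous and positive at $t$. For some $\nu>2$, $E(|\varepsilon|^\nu|X=x)$ is bounded near $t$.

The requirement on the weights holds for (2) at a dyadic point $t$ if $\varphi$ is a bounded, compactly supported orthonormal scaling function whose kernel reproduces $V$. In that case $K(u)=\sum_j\varphi(j)\varphi(u+j)$ and $\int K^2=\sum_j\varphi^2(j)$.

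Writing $|A|$ for the Lebesgue measure of $A\subset\mathbf R$, put

$$J_\gamma(P)=\inf_{|A|\le2\gamma}\int_{\mathbf R\setminus A}|KP|,\qquad L(\gamma)=\sup_{0\ne P\in V}\frac{|P(0)|}{J_\gamma(P)}.$$

**Theorem 5** *Assume* (i) *and $k/N\to\gamma\in[0,\infty)$. If $2\gamma<|\{K\ne0\}|$, then $L_k\xrightarrow{P}L(\gamma)<\infty$, and $L(\cdot)$ is continuous on this range. Otherwise $L_k\xrightarrow{P}\infty$. Moreover $L(0)\le1$, with equality if and only if $KP\ge0$ almost everywhere for some nonzero $P\in V$.*

When $k=o(N)$, a small correction of the original weights is enough. Define

$$\theta_R=\sum_{i\notin R}c_i^RY_i,\qquad c_i^R=\frac{K_i+|K_i|Q_R(u_i)}{\sum_{j\notin R}K_j}, \tag{11}$$

where $Q_R\in V$ is determined by $\sum_{i\notin R}c_i^RP(u_i)=P(0)$ for all $P\in V$. Put $\theta_R=0$ if the denominator vanishes or there is no unique solution.

To obtain a breakdown value near $1/2$ as well, choose an integer $k^*<n/2$ and put $\delta=1-2k^*/n$. Define

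$$U^*(y)=\inf_{\theta\in\mathbf R,\ |A|\le k^*}\Big\{\theta+\frac1{n\delta}\sum_{i\notin A}|y_i-\theta|\Big\},$$

where $A$ is now a set of indices, and let $r^*(t)=\operatorname{med}\{-U^*(-Y),\,\hat r(t),\,U^*(Y)\}$.

**Theorem 6** *Assume* (i)*,* (ii) *and $k=o(N)$, and let $\hat r(t)$ be given by* (5) *and* (11)*.*

(a) *On an event that depends only on the design and has probability tending to one, $\hat r(t)$ satisfies* (C) *with $b=(1+\eta_n)a$. Here $\eta_n=o_P(1)$ also depends only on the design.*

(b) *Uniformly over all replacements of at most $k$ pairs,*

$$\hat r(t)-r(t)=\frac1N\sum_iK_i\varepsilon_i+O_P\big(2^{-ms}+(k/N)^{1-1/\nu}\big)+o_P(N^{-1/2}),$$

*where the sum refers to the uncontaminated sample. If $N2^{-2ms}\to0$ and $k=o(N^{(\nu-2)/(2\nu-2)})$, then under any such replacements*

$$\sqrt{n2^{-m}}\,(\hat r(t)-r(t))\xrightarrow{\mathscr D}N\Big(0,\ \frac{\sigma^2(t)}{f(t)}\int K^2\Big).$$

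(c) *The estimator $r^*(t)$ has breakdown value above $k^*/n$ at every sample. If $E\varepsilon^2<\infty$, then on the event in* (a)*, conditionally on the design,*

$$\operatorname{Var}r^*(t)\le(1+\eta_n)^2\operatorname{Var}\tilde r(t)+(n\delta)^{-2}\sum_i\sigma^2(X_i).$$

*If $\delta\to0$ and $Y$ has no atom of mass at least $1/2$, then $P(r^*(t)=\hat r(t))\to1$ for the uncontaminated sample.*

**Remark** The limit law in (b) is that of the linear estimator, and it is centred at the conditional mean even for asymmetric errors. The additional variance in (c) is negligible when $\delta^22^m\to\infty$. So a breakdown value tending to $1/2$ is free to first order. This agrees with Theorem 5, because the additional term involves observations outside the kernel window and is not a uniform multiple of $\operatorname{Var}\tilde r(t)$.

## 5 Examples

**Example 1** For the Haar kernel with $q=0$, let $N_0>2k$ be the number of design points in the cell of $t$. Then $L_k=L_k^+=N_0/(N_0-2k)$. The best guaranteed efficiency tends to $(1-2\gamma)^2$, which is the bound of [3] for the trimmed mean.

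**Example 2** Let $K$ be the indicator of $[-1/2,1/2]$, and require equivariance under straight lines, so that $q=1$. Let $0<\gamma<1/2$ and $w=1-2\gamma$. Constants give $J_\gamma(1)=w$. By symmetry it remains to consider lines with $P(0)=1$ and root $\rho-1/2$, where $\rho<1/2$. Retaining the part of the window where $|P|$ is smallest gives

$$(1-2\rho)J_\gamma(P)=\begin{cases}w(w-2\rho),&\rho\le0,\\ \rho^2+(w-\rho)^2,&0\le\rho\le w/2,\\ w^2/2,&\rho\ge w/2.\end{cases}$$

The minimum of $J_\gamma(P)$ occurs at $1-2\rho=\sqrt{w^2+(1-w)^2}$. The best guaranteed efficiency therefore tends to

$$\Big(\sqrt{(1-2\gamma)^2+4\gamma^2}-2\gamma\Big)^2.$$

**Example 3** In Theorem 4(a), let the $z_i$ be independent standard normal vectors of fixed dimension, and let $k/n\to\gamma\in(0,1/2)$. By identity (13) below and the uniform law of large numbers, the bound (10) tends in probability to $E[\xi^2;|\xi|\le\Phi^{-1}(1-\gamma)]$, where $\xi\sim N(0,1)$.

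Table 1. Limits of the best guaranteed efficiency

| $\gamma$ | 0.01 | 0.05 | 0.10 | 0.25 |
|---|---|---|---|---|
| Example 1 | 0.960 | 0.810 | 0.640 | 0.250 |
| Example 2 | 0.922 | 0.649 | 0.390 | 0.043 |
| Example 3 | 0.856 | 0.561 | 0.350 | 0.071 |

For oscillating kernels the price can be below one. Take the Daubechies scaling function supported on $[0,3]$, with $q=1$. Its kernel is continuous, with $K(0)=2$ and $K(\pm1)=-1/2$, so no nonzero line satisfies $KP\ge0$. Theorem 5 gives $L(\gamma)<1$ for some $\gamma>0$. With probability tending to one, the estimator of Theorem 2(b) then resists a positive fraction of the observations in the window, and its variance is at most that of (2) under every error law. The gain arises because the wavelet weights are larger than is needed to reproduce lines.

## 6 Proofs

We say that $T$ has *slopes in $I_i$* if $(T(y+he_i)-T(y))/h\in I_i$ for all $y$, all $i$ and all $h\ne0$, where $e_i$ is the $i$th unit vector. This property is preserved by finite maxima and minima, by averages, and by adding constants.

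**Lemma 1** *Each of* (V) *and* (C) *holds if and only if $T$ has slopes in the associated intervals $I_i$.*

*Proof* Let $Y=y+h\xi e_i$, where $\xi$ is Bernoulli with parameter $\pi\in(0,1)$, and let $c$ be the corresponding slope. Then $T-ET=ch(\xi-\pi)$, so (V) gives $|c|\le|b_i|$. Under (C), take $\psi$ to be the distance to the interval with endpoints $-b_ih\pi$ and $b_ih(1-\pi)$. This interval must contain $ch(1-\pi)$. Letting $\pi\to0$ shows that $c$ lies between $0$ and $b_i$.

For the converse we use the Efron–Stein inequality [17],

$$\operatorname{Var}T\le\tfrac12\sum_iE\big(T(Y)-T(Y^{(i)})\big)^2,$$

where $Y^{(i)}$ has $Y_i$ replaced by an independent copy. It gives (V) at once.

For (C) it suffices to treat Lipschitz convex $\psi$, since every convex function is an increasing limit of such functions. Put

$$D_j=E(T|Y_1,\dots,Y_j)-ET+\sum_{i>j}b_i(Y_i-EY_i),$$

and condition on all responses except $Y_j$. Then $D_j=c+A(Y_j)$ and $D_{j-1}=c+A(Y_j)+W(Y_j)$ for a constant $c$, where

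$$A(Y_j)=E(T|Y_1,\dots,Y_j)-E(T|Y_1,\dots,Y_{j-1}),\qquad W(y)=b_j(y-EY_j)-A(y).$$

The slopes of $A$ lie between $0$ and $b_j$. Hence $A$ and $W$ are monotone in the same direction, and $EW=0$. By convexity and Chebyshev's association inequality,

$$E\psi(c+A+W)-E\psi(c+A)\ge E[\psi'_+(c+A)W]\ge0.$$

Thus $E\psi(D_n)\le E\psi(D_0)$, which is (C). $\square$

**Lemma 2** *Let $\ell$ be a linear functional on $V$. Let $T$ be real and $k$-robust, with $T(y+v)=T(y)+\ell(v)$ for $v\in V$. Let the $\varepsilon_i\sim N(0,\sigma_i^2)$ be independent, with $\sigma_i>0$. If $\operatorname{Var}T(\mu+\varepsilon)\le W<\infty$ whenever $\mu$ has at most $2k$ nonzero entries, then*

$$\ell(v)^2\le W\sum_{i\notin R}v_i^2/\sigma_i^2\qquad\text{for all }v\in V\text{ and all }R.$$

*Proof* Denote the sum by $\mathcal I$, and split $R$ into disjoint sets $S$ and $S'$. For a positive integer $h$ and real $s$, let $\mu_s$ equal $hv_i$ on $S$, zero on $S'$, and $sv_i$ outside $R$. Since $\mu_s-sv$ vanishes outside $R$, equivariance gives $\operatorname{Var}T(\mu_s+\varepsilon)\le W$.

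Put $g(s)=ET(\mu_s+\varepsilon)$. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives

$$|g(s+u)-g(s)|^2\le W(e^{u^2\mathcal I}-1).$$

Summing over finer and finer partitions of $[0,h]$, we get $|g(h)-g(0)|\le h\sqrt{W\mathcal I}$. On the other hand,

$$g(0)=ET(\varepsilon+hv1_S),\qquad g(h)=h\ell(v)+ET(\varepsilon-hv1_{S'}).$$

By $k$-robustness, both random variables here are almost surely bounded in $h$, so their medians are bounded. Their variances are at most $W$, so their means are bounded too. Divide by $h$ and let $h\to\infty$. $\square$

**Proof of Theorem 1** For given coefficients $c_i$, the best choice of $c_0$ in (7) gives the value

$$\tfrac12\sup_{v\in\mathcal F-\mathcal F}\Big\{v(t)-\sum_{i\notin R}c_iv_i\Big\}.$$

The expression in braces is continuous and affine in each of $c$ and $(v(t),v_1,\dots,v_n)$. Both range over convex sets, and the first set is compact. Sion's minimax theorem [18] therefore gives

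$$2\Delta(R)=\sup_{v\in\mathcal F-\mathcal F}\Big\{v(t)-\sum_{i\notin R}\max_{c\in I_i}cv_i\Big\}. \tag{12}$$

By compactness and lower semicontinuity, the infimum in (7) is attained when it is finite.

(i) *Necessity.* Let $r,\bar r\in\mathcal F$ and $v=r-\bar r$. Split a set $R$ with $|R|\le j+l$ into disjoint sets with $|S|\le j$ and $|S'|\le l$. Let $y$ agree with $\bar r$ on $S$ and with $r$ elsewhere. Let $\bar y$ agree with $r$ on $S'$ and with $\bar r$ elsewhere. Then $y-\bar y$ vanishes on $R$ and equals $v$ outside $R$. Changing one coordinate at a time and using Lemma 1, we obtain

$$v(t)-B_j-B_l\le T(y)-T(\bar y)\le\sum_{i\notin R}\max_{c\in I_i}cv_i.$$

Together with (12), this proves (8).

(ii) *Sufficiency.* Let $\theta_R$ be an affine estimator attaining (7), chosen as a function of the retained design points. Put $\theta_R=0$ if $\Delta(R)=\infty$. Since $0\in I_i$, every $\theta_R$ has slopes in $I_i$. So does (5), and Lemma 1 gives the guarantee.

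Let $Z$ be the noise-free sample of $r\in\mathcal F$, and let $|O|=j$. For $|S'|=l$, condition (8) gives

$$G(O,S'\,|\,Z)\le r(t)+\Delta_{j+l}+\tfrac12(B_j-B_l)\le r(t)+B_j.$$

In the same way $G(S,O\,|\,Z)\ge r(t)-B_j$. Now (6) and the monotonicity of the $B_j$ give $MB_j(\hat r(t))\le B_j$. The last assertion follows by taking all the $B_j$ equal. $\square$

**Proof of Theorem 2** (a) Fix $v$ and $R$. Apply Lemma 2 with $\ell(v)=v(t)$, $W=\Lambda\sum_ia_i^2\sigma_i^2$ and

$$\sigma_i^2=\frac{|v_i|1_{\{i\notin R\}}+\tau}{|a_i|+\tau},\qquad\tau>0.$$

As $\tau\to0$, both $\sum_ia_i^2\sigma_i^2$ and $\sum_{i\notin R}v_i^2/\sigma_i^2$ tend to $\sum_{i\notin R}|a_iv_i|$. Hence $|v(t)|\le\sqrt\Lambda\sum_{i\notin R}|a_iv_i|$, as required.

(b) Put

$$\lambda(R)=\sup_{v\in V}\frac{|v(t)|}{\sum_{i\notin R}|h(x_i)v_i|}.$$

This depends only on the retained design points, and $D\lambda(R)\le L_k$. If $\lambda(R)$ is finite, apply (12) with $\mathcal F=V$ and $b=\lambda(R)h$. It gives $\Delta(R)=0$. Thus there are coefficients with

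$$|c_i|\le\lambda(R)|h(x_i)|,\qquad\sum_{i\notin R}c_iv_i=v(t)\quad(v\in V).$$

Choose the coefficient vector of least Euclidean norm, and let $\theta_R=\sum_{i\notin R}c_iy_i$. If $\lambda(R)=\infty$, put $\theta_R=0$.

At a design with $L_k<\infty$, every $\theta_R$ is equivariant and has slopes bounded by $L_k|a_i|$. Both properties pass to (5), which is $k$-robust by (6). Lemma 1 gives the variance bound. Also (5) is an odd function of $y$, so $E\hat r(t\,|\,v+\varepsilon)=v(t)$ for symmetric errors. Comparing the response vectors $r+\varepsilon$ and $v+\varepsilon$ gives the bias bound.

(c) For sufficiency, repeat the construction in (b) with positive parts in place of absolute values. Here $\max_{c\in I_i}cv_i=(b_iv_i)_+$, and the resulting $c_i$ lie between $0$ and $L_k^+a_i$. At each sample, (5) is the average of two of the $\theta_R$. It therefore equals $L_k^+\sum_i\omega_ia_iy_i$ with $\omega_i\in[0,1]$. If $V$ contains the constants, then $L_k^+\sum_i\omega_ia_i=1$, which gives the form (3).

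For necessity, Lemma 1 shows that $T$ is Lipschitz. Boundedness under $k$ replaced responses at one response vector then implies the same at $y=0$. By equivariance, the maximal bias over $\mathcal F=V$ under $k$ replaced responses is finite. The necessity part of Theorem 1 used only such replacements, so $\Delta_{2k}<\infty$. Since the expression in (12) is positively homogeneous in $v$, it is nonpositive. Thus $v(t)\le L\sum_{i\notin R}(a_iv_i)_+$ for all $v$ and $R$. $\square$

**Proof of Theorem 3** We use Kirszbraun's theorem [19]: a $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space.

Fix an arbitrary design. Call $S$ admissible if $\theta_{S\cup S'}$ is $1$-Lipschitz at this design for every $S'$. If there is no admissible set, put $T=0$. Otherwise let $\mathcal A$ be the set of triples $\tau=(y,S,\theta)$ with $y\in\mathbf R^n$, $S$ admissible and $\theta\in\mathcal H$. Put

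$$\lambda_\tau=\max_{S'}\|\theta_{S\cup S'}(y)-\theta\|,\qquad C_\eta=2(1+\eta^{-1}).$$

For two triples $\tau$ and $\bar\tau=(\bar y,\bar S,\bar\theta)$, comparison with $\theta_{S\cup\bar S}$ at $y$ and at $\bar y$ gives

$$\|\theta-\bar\theta\|^2\le(\lambda_\tau+|y-\bar y|+\lambda_{\bar\tau})^2\le(1+\eta)|y-\bar y|^2+C_\eta(\lambda_\tau^2+\lambda_{\bar\tau}^2).$$

Let $(e_\tau)$ be the standard orthonormal basis of $\ell^2(\mathcal A)$, and put

$$p_\tau=\big(\sqrt{1+\eta}\,y,\ \sqrt{C_\eta}\,\lambda_\tau e_\tau\big)\in\mathbf R^n\oplus\ell^2(\mathcal A).$$

For $\tau\ne\bar\tau$, the last upper bound equals $\|p_\tau-p_{\bar\tau}\|^2$. So $p_\tau\mapsto\theta$ is well defined and $1$-Lipschitz. Let $F$ be a $1$-Lipschitz extension, and define $T(y)=F(\sqrt{1+\eta}\,y,0)$. Then $T$ is $\sqrt{1+\eta}$-Lipschitz, and $\|T(y)-\theta\|^2\le C_\eta\lambda_\tau^2$ for every triple.

Now let $Z'$, with responses $y'$, differ from $Z$ only on $O$. The estimates $\theta_{O\cup S'}$ involve only original pairs. Hence $O$ is admissible at the design of $Z'$, and the triple $(y',O,\theta)$ has $\lambda_\tau\le\max_R\|\theta_R(Z)-\theta\|$. This proves (9).

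For $\eta=0$, use only the triples with $\lambda_\tau=0$, and take $p_\tau=y$. $\square$

**Proof of Theorem 4** (a) For necessity, apply Lemma 2 to $u'T$ with all $\sigma_i=1$. This gives $(u'\beta)^2\le(u'\Gamma u)(\beta'M_R\beta)$. Taking $u=\Gamma^{-1}\beta$ yields $M_R\succeq\Gamma^{-1}$.

For sufficiency, give $\mathbf R^p$ the norm $\|\theta\|^2=\theta'\Gamma^{-1}\theta$. Let $\theta_R$ be the least squares estimate from the retained pairs, or $0$ if $M_R$ is singular. At the given design,

$$\|\theta_R(y)\|^2\le\theta_R(y)'M_R\theta_R(y)\le|y|^2.$$

So Theorem 3 applies with $\eta=0$.

To obtain equivariance at this design, consider the set $\mathcal E$ of $1$-Lipschitz maps satisfying $T(y)=\theta$ for all triples with $\lambda_\tau=0$. It is nonempty and convex. Its members vanish at $0$, so it is compact under pointwise convergence. The transformations

$$T\mapsto T\big(\cdot+(z_i'\beta)_{i\le n}\big)-\beta,\qquad\beta\in\mathbf R^p,$$

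are commuting continuous affine maps of $\mathcal E$ into itself. By the Markov–Kakutani theorem they have a common fixed point, which we take as $T$.

Let $Z'$ be obtained from a sample with this design and responses $y$ by replacing the pairs in $O$. Setting the responses of $Z'$ outside $O$ to zero gives a sample at which $T=0$. Since $T$ is $1$-Lipschitz at every design, $\|T(Z')\|\le|y|$. Thus $T$ is $k$-robust.

The function $u'T$ is $\sqrt{u'\Gamma u}$-Lipschitz. The Gaussian Poincaré inequality [17] states that an $L$-Lipschitz function of an $N(\mu,\sigma^2I_n)$ vector has variance at most $L^2\sigma^2$. Hence $\operatorname{Cov}T\preceq\sigma^2\Gamma$.

Finally take $\Gamma=(eM)^{-1}$. The condition $M_R\succeq eM$ is equivalent to $e\le1-\lambda_{\max}(H_{RR})$, because $H_{RR}$ and $I_p-M^{-1/2}M_RM^{-1/2}$ have the same nonzero eigenvalues.

(b) Let only $Y_i$ be random, with two values. The covariance inequality shows that every increment of $T$ in the $i$th response is a multiple of $M^{-1}z_i$. A mixed second difference in the responses $i\ne j$ is then a multiple of both $M^{-1}z_i$ and $M^{-1}z_j$, so it vanishes. Consequently $T(y)=T(0)+\sum_iT_i(y_i)$ for some functions $T_i$. Robustness against one outlier makes every $T_i$ bounded. Then $T$ is bounded, which contradicts equivariance. $\square$

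**Proof of Theorem 5** For bounded measurable $g$ with compact support, the mean of $N^{-1}\sum_ig(u_i)$ tends to $\int g$, and its variance is $O(1/N)$. In particular $N^{-1}\sum_iK_i\xrightarrow{P}1$. For nonnegative numbers $w_i$,

$$\min_R\sum_{i\notin R}w_i=\max_{\tau\ge0}\Big\{\sum_i\min(w_i,\tau)-2k\tau\Big\}. \tag{13}$$

Indeed, the left side dominates each term on the right, and equality holds when $\tau$ is the $(2k+1)$st largest $w_i$. Likewise,

$$J_\gamma(P)=\max_{\tau\ge0}\Big\{\int\min(|KP|,\tau)-2\gamma\tau\Big\}.$$

Restrict $P$ to a unit sphere of $V$. Then $\tau$ may be restricted to a fixed bounded interval. The functions $\min(|KP|,\tau)$ have a common compact support and are uniformly Lipschitz in $(P,\tau)$. Using a finite net of parameters, we obtain

$$\frac1N\min_R\sum_{i\notin R}|K_iP(u_i)|\xrightarrow{P}J_\gamma(P)$$

uniformly on the sphere.

The function $J_\gamma(P)$ is jointly continuous. If $2\gamma<|\{K\ne0\}|$, it is positive on the sphere, because a nonzero polynomial has finitely many roots. This gives the convergence of $L_k$ and the continuity of $L(\cdot)$. Otherwise $J_\gamma(1)=0$, and $L_k\xrightarrow{P}\infty$.

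Lastly, $|P(0)|=|\int KP|\le J_0(P)$, with equality exactly when $KP$ has constant sign almost everywhere. The supremum defining $L(0)$ is attained, so the last assertion follows. $\square$

**Proof of Theorem 6** (a) The equations for $Q_R$ are

$$\frac1N\sum_{i\notin R}|K_i|Q_R(u_i)P(u_i)=\frac1N\sum_{i\notin R}K_i\,(P(0)-P(u_i)),\qquad P\in V.$$

Deleting $R$ changes each coefficient of this linear system by $O(k/N)$. Uniformly in $R$, the bilinear form on the left therefore converges in probability to the positive definite form $\int|K|QP$, and the right side converges to zero. Hence $\max_R\|Q_R\|=o_P(1)$. It follows that $c_i^R=(1+o_P(1))a_i$, uniformly in $R$ and $i$. Now apply Lemma 1.

(b) By (6) it suffices to expand $\theta_R$ at the uncontaminated sample, uniformly in $R$. Exactness on $V$ and condition (ii) give

$$\theta_R-r(t)=\sum_{i=1}^nc_i^R\varepsilon_i-\sum_{i\in R}c_i^R\varepsilon_i+O_P(2^{-ms}),$$

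where (11) defines $c_i^R$ for all $i$. The variables $N^{-1}\sum_iK_i\varepsilon_i$ and $N^{-1}\sum_i|K_i|u_i^j\varepsilon_i$, $0\le j\le q$, are $O_P(N^{-1/2})$. The first sum therefore equals $N^{-1}\sum_iK_i\varepsilon_i+o_P(N^{-1/2})$. By Hölder's inequality, the second sum is bounded in absolute value by

$$O_P(N^{-1})\,(2k)^{1-1/\nu}\Big(\sum_{K_i\ne0}|\varepsilon_i|^\nu\Big)^{1/\nu}=O_P\big((k/N)^{1-1/\nu}\big).$$

Lyapunov's theorem gives $N^{-1/2}\sum_iK_i\varepsilon_i\xrightarrow{\mathscr D}N(0,\sigma^2(t)\int K^2)$. The additional conditions make the remainders $o_P(N^{-1/2})$.

(c) Any two sets of at least $n-k^*$ indices have at least $n\delta$ indices in common. The triangle inequality then gives $-U^*(-y)\le U^*(y)$, and both are finite. If $y'$ differs from $y$ in at most $k^*$ places, take $\theta=0$ and let $A$ be those places. This gives $U^*(\pm y')\le(n\delta)^{-1}\sum_i|y_i|$, which proves the breakdown assertion.

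The slopes of $r^*(t)$ are bounded by $\max\{(1+\eta_n)|a_i|,(n\delta)^{-1}\}$. Lemma 1 gives the variance bound.

Under the condition on atoms, there is $\rho>0$ such that $P(|Y|\le1/\rho)\ge7/8$ and every interval of length $2\rho$ has probability at most $1/2-2\rho$. By the Glivenko–Cantelli theorem, with probability tending to one,

$$\sum_{i\notin A}|Y_i-\theta|\ge n\max\{\rho^2,\ (|\theta|-1/\rho)/4\}\ge cn(1+|\theta|)$$

for all $\theta$ and all $|A|\le k^*$, where $c>0$ is a constant. On this event $U^*(\pm Y)\ge c/\delta$ once $\delta\le c$. Since $\hat r(t)=O_P(1)$ and $\delta\to0$, we have $r^*(t)=\hat r(t)$ with probability tending to one. $\square$
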